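# Penalised least squares under a weak spectral gap: incoherent designs see Gaussian noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Lasso and the group Lasso when the noise vector is only assumed to satisfy a weak spectral gap (weak Poincaré) inequality, with no independence and no log-concavity. Under a spectral gap in $\mathbb R^n$, we show that the marginals along any deterministic family of almost orthogonal directions collectively have Gaussian tails, up to an excess comparable to that of $n$ exponential variables. We also show that a weak spectral gap amounts to a true spectral gap after removal of a small mass, with dimension-free constants. For strongly incoherent designs this gives the exact minimax rate $k(\log p+\log^2n)/n$ of $k$-sparse prediction, attained by the ordinary Lasso. The Gaussian rate is thus recovered once $\log p\ge\log^2n$. A by-product is a Lindeberg theorem for isotropic measures with a spectral gap: their non-Gaussian directions are covered by $O(n)$ caps.

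## 1 Introduction

Oracle inequalities for least squares with a norm penalty rest on two estimates [3, 5]: a compatibility bound for the design, and a bound on the dual norm of the noise. For Gaussian errors both are well understood, and the Lasso predicts $k$-sparse signals at the rate $k\log p/n$. We are concerned with the second estimate when Gaussianity and independence are both dropped. The model is

$$\mathbf Y=\mathbf f+\xi\in\mathbb R^n,\qquad n\ge2. \tag{1}$$

The law $\mathbb P$ of $\xi$ satisfies a weak spectral gap inequality [19] if

$$\mathrm{Var}_{\mathbb P}(h)\le\gamma(s)\int|\nabla h|^2d\mathbb P+s\,\mathrm{Osc}(h)^2 \tag{2}$$

for all $h$ in the class $\mathcal C$ of bounded $C^1$ functions with bounded gradient. Here $\mathrm{Osc}(h)=\sup h-\inf h$ and $\gamma(s)>0$. If (2) holds with $s=0$ and $\gamma(0)=K$, we say that $\xi$ has Poincaré constant $K$. Given a deterministic design $\mathbb X\in\mathbb R^{n\times p}$ and a norm $\|\cdot\|$, the estimator is

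$$\hat\beta\in\arg\min_{\beta\in\mathbb R^p}\|\mathbf Y-\mathbb X\beta\|_n^2+\lambda\|\beta\|,\qquad \|v\|_n^2=|v|^2/n. \tag{3}$$

Abdillahi-Ali, Azzaoui, Guillin, Le Mailloux and Matsui [1] proposed (2) as a substitute for Gaussianity. They control the design through the maximal correlation $\kappa$ between its columns. Separately, they control the noise by concentration and a union bound. A Poincaré inequality only gives exponential tails, so this method yields at best the rate $k\log^2p/n$.

Our main result is that the two hypotheses interact. If $\xi$ is centred with Poincaré constant 1, and $x_1,\dots,x_p$ are unit vectors with pairwise correlations at most $\kappa$ in absolute value, then

$$\sum_{j=1}^p\mathbb P(|\langle x_j,\xi\rangle|>t)\le Cp\exp\Big(-c\min\Big(t^2,\frac t{\sqrt\kappa}\Big)\Big)+Cn\,e^{-ct}. \tag{4}$$

Throughout, $C$ and $c$ are positive universal constants. The first term is Bernstein's bound for normalised sums of $1/\kappa$ independent variables. The second does not depend on $p$. We derive (4) from a two-sided Gaussian comparison (Theorem 3.1), and we prove the following.

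- If $\mathrm{Cov}\,\xi=\sigma^2I$ and $\log^2n\ll\log p\ll1/\kappa$, then $\max_j|\langle x_j,\xi\rangle|=(1+o(1))\,\sigma\sqrt{2\log p}$ in probability (Corollary 3.3).
- In the same isotropic case, $2n/\varepsilon^2$ vectors suffice to detect all the marginals that are $\varepsilon$-far from Gaussian (Theorem 3.2).
- Inequality (2) at a single $s$ implies that $\mathbb P$ is, up to a mass $128s$, a measure with Poincaré constant $2\gamma(s)$ (Theorem 3.3).
- The Lasso and the group Lasso attain the minimax rate for each sufficiently incoherent design (Theorems 4.1 and 4.2).

It has long been known that *randomly chosen* marginals are nearly Gaussian. See Sudakov [20], Diaconis and Freedman [12], Klartag [16] for convex bodies, and [6] under a Poincaré inequality. These results bound the measure of the exceptional directions, so they do not apply to a prescribed design. For log-concave vectors, the comparison of Eldan and Lehec [13] (see [8] for its present form) bounds the maximum by $C\sqrt{\log p\,\log n}$. Under incoherence we replace this by $C(\sqrt{\log p}+\log n)$, without log-concavity. The condition $\kappa\log p\to0$ is the analogue of Berman's condition for Gaussian maxima [4].

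Our proof uses familiar tools: Gaussian interpolation with a smoothed maximum, as in [10], and the control of a Stein-type error by a spectral gap, as in [11]. The new ingredient is the interpolation path. It shrinks the noise along a weighted covariance matrix of the design, and it pays for the diagonal terms with a potential bounded by $n$.

The converse of Theorem 3.3 is elementary and is essentially the criterion of Röckner and Wang [19]. In the direction that we need, Cattiaux, Cordero-Encinar and Guillin [9] obtain converse weighted Poincaré inequalities. He et al. [15] obtain a Poincaré inequality for a restricted Markov chain by trimming sets of low conductance. A spectral gap on $\mathbb R^n$ does not control conductance, so we argue differently.

## 2 Statement of the problem and preliminary results

The problem is to bound $\max_{x\in T}\langle x,\xi\rangle$ for a finite set $T$ determined by the design. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product of vectors, matrices and tensors. The positive semidefinite order is $\preceq$, and $G$ is a standard Gaussian vector independent of $\xi$. We use the convention $1/0=\infty$.

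We use some standard facts freely. A Poincaré inequality extends to Lipschitz $C^1$ functions, and to vector-valued functions by summing over coordinates. It is preserved by products and by linear contractions. A Poincaré constant $K$ implies $\mathrm{Cov}\,\xi\preceq KI$.

Until the end of Section 3.2 we assume that

$$\xi\text{ is centred, has Poincaré constant }1,\text{ and }\Sigma:=\mathrm{Cov}\,\xi\preceq\sigma^2I\text{ with }\sigma\le1. \tag{5}$$

The value $\sigma=1$ is always allowed.

### 2.1 Preliminary results

The first proposition is the classical argument of Gromov and Milman [14]. We need it with the factor $\mathbb P(h>a)$ retained.

**Proposition 2.1.** *If $h$ is 1-Lipschitz and $\mathbb P(h(\xi)>a)\le1/4$, then for all $r\ge0$,*
$$\mathbb P(h(\xi)>a+r)\le3e^{-r/2}\,\mathbb P(h(\xi)>a).$$

*Proof.* Let $\varphi=\min(1,(h-a)_+/2)$. By Cauchy–Schwarz, $(\mathbb E\varphi)^2\le\mathbb E\varphi^2/4$. The Poincaré inequality, applied to smooth approximations of $\varphi$ supported in $\{h>a\}$, gives
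$$\tfrac34\,\mathbb P(h>a+2)\le\mathrm{Var}\,\varphi\le\tfrac14\,\mathbb P(h>a).$$
Iterate this $\lfloor r/2\rfloor$ times. □

Let $\mathcal B$ be the compact set of $n\times n$ matrices of operator norm at most 1. For $B\in\mathcal B$ put
$$\Gamma_B=\sigma^2I-B^T\Sigma B\succeq0,\qquad \xi_B=B^T\xi+\Gamma_B^{1/2}G.$$
Since $B^TB+\Gamma_B\preceq2I$, the vector $\xi_B$ has Poincaré constant 2. The process $(\langle x,\xi_B\rangle)_{x\in\ker B}$ has the same law as $(\langle x,\sigma G\rangle)_{x\in\ker B}$. If $\Sigma=\sigma^2I$, then $\xi_I=\xi$.

**Proposition 2.2.** *Let $\Phi$ be $C^3$ with bounded derivatives of orders one to three. Let $B\in\mathcal B$ and $Q\succeq0$, and put $B_r=e^{-rQ}B\in\mathcal B$ for $r\ge0$. Then*

$$\Big|\frac d{dr}\Big|_{r=0^+}\mathbb E\,\Phi(\xi_{B_r})\Big|\le|Q|\,\Big(\mathbb E\,|B^{\otimes3}\nabla^3\Phi(\xi_B)|^2\Big)^{1/2}. \tag{6}$$

*Proof.* Put $F(z)=\mathbb E\,B\nabla\Phi(B^Tz+\Gamma_B^{1/2}G)$ and $R=\mathbb E\nabla F(\xi)=\mathbb E\,B\nabla^2\Phi(\xi_B)B^T$. At $r=0$ we have $\dot B=-QB$ and $\dot\Gamma=B^T(Q\Sigma+\Sigma Q)B$. By the Gaussian interpolation formula, the derivative equals
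$$-\mathbb E\langle Q\xi,F(\xi)\rangle+\tfrac12\langle\dot\Gamma,\mathbb E\nabla^2\Phi(\xi_B)\rangle=-\mathbb E\big\langle Q\xi,\;F(\xi)-\mathbb EF(\xi)-R\xi\big\rangle.$$
Now $\mathbb E|Q\xi|^2\le|Q|^2$, and two applications of the Poincaré inequality give
$$\mathbb E|F(\xi)-\mathbb EF(\xi)-R\xi|^2\le\mathbb E|\nabla F(\xi)-R|^2\le\mathbb E|\nabla^2F(\xi)|^2.$$
By Jensen's inequality the last term is at most $\mathbb E|B^{\otimes3}\nabla^3\Phi(\xi_B)|^2$. Conclude by Cauchy–Schwarz. □

### 2.2 Main assumption of incoherence

**Assumption 2.1.** *The sets $T_1,\dots,T_M$ are finite nonempty subsets of the unit ball of $\mathbb R^n$, and $|\langle x,x'\rangle|\le\kappa$ whenever $x\in T_i$, $x'\in T_j$ and $i\ne j$.*

For the Lasso, $T_j$ consists of a normalised column and its opposite. For the group Lasso, it is a net in the span of a group. The assumption enters through the following lemma.

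**Lemma 2.1.** *For each $j$, let $A_j=\sum_\alpha U_{j\alpha}\otimes v_{j\alpha}$ be a finite sum, where the $U_{j\alpha}\succeq0$ are matrices with $\sum_\alpha U_{j\alpha}\preceq N_j$, and $v_{j\alpha}\in\mathrm{conv}(T_j\cup-T_j)$. Under Assumption 2.1,*
$$\Big|\sum_jA_j\Big|^2\le\kappa\Big|\sum_jN_j\Big|^2+\sum_j|N_j|^2.$$

*Proof.* We have $\langle A_i,A_j\rangle=\sum_{\alpha,\alpha'}\langle U_{i\alpha},U_{j\alpha'}\rangle\langle v_{i\alpha},v_{j\alpha'}\rangle$. Inner products of positive semidefinite matrices are nonnegative. Hence this sum is at most $\kappa\langle N_i,N_j\rangle$ if $i\ne j$, and at most $|N_j|^2$ if $i=j$. □

## 3 Main results

### 3.1 Gaussian comparison for incoherent families

Put $h_j(z)=\max_{x\in T_j}\langle x,z\rangle$ and $q(Z)=Z/(1+Z)$. For $b>0$ define
$$S_u(z)=\sum_{j=1}^Mq\Big(\sum_{x\in T_j}e^{b(\langle x,z\rangle-u)}\Big).$$
This is a smoothed count of the indices $j$ with $h_j(z)>u$.

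**Theorem 3.1.** *Assume (5) and Assumption 2.1. Let $6b\sqrt\kappa\le1$, $\delta>0$ and $\Delta=10b^2\sqrt\kappa+\delta$. Then for every $u\in\mathbb R$,*

$$\mathbb ES_{u+\Delta}(\xi_I)-\frac{11b^5}\delta\,n\;\le\;\mathbb ES_u(\sigma G)\;\le\;\mathbb ES_{u-\Delta}(\xi_I)+\frac{11b^5}\delta\,n. \tag{7}$$

The error depends neither on $M$ nor on the sizes of the sets $T_j$.

*Proof.* We first prove the left inequality. For $B\in\mathcal B$ define
$$a_x(z)=e^{b(\langle x,z\rangle-u-\Delta|Bx|^2)},\qquad Z_j=\sum_{x\in T_j}a_x,\qquad\Phi_B=\sum_jq(Z_j),$$
and
$$J(B)=\mathbb E\,\Phi_B(\xi_B)-\frac{11b^5}\delta|B|^2.$$
The function $J$ is continuous. Fix a maximiser $B\in\mathcal B$. We shall show that $B$ vanishes on every $T_j$.

**Step 1: the direction of shrinkage.** Write $[\,\cdot\,]_j$ for the average over $x\in T_j$ with weights $a_x/Z_j$. Define the following functions of $z$:
$$f_j=q(Z_j),\qquad e_j=bf_j(1-f_j)\in(0,b/4],\qquad N_j=e_j[Bx\otimes Bx]_j,\qquad N=\sum_jN_j.$$
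Set $Q=\mathbb EN(\xi_B)\succeq0$ and $L=\mathrm{tr}(B^TQB)$.

Along $B_r=e^{-rQ}B$, the derivative of $|B_r|^2$ at $0$ is $-2L$. The derivative of $|B_rx|^2$ is $-2\langle Bx,QBx\rangle$. Since $bZ_jq'(Z_j)=e_j$, the derivative of $\Phi_{B_r}(z)$ at fixed $z$ is $2\Delta\langle Q,N(z)\rangle$. Proposition 2.2 therefore gives

$$\frac d{dr}\Big|_{0^+}J(B_r)\ge2\Delta|Q|^2+\frac{22b^5}\delta L-|Q|\Big(\mathbb E|B^{\otimes3}\nabla^3\Phi_B(\xi_B)|^2\Big)^{1/2}. \tag{8}$$

**Step 2: pointwise estimates.** Consider the tensors
$$A^{(1)}=\sum_je_j[Bx\otimes Bx\otimes x]_j,\qquad A^{(2)}=\sum_jN_j\otimes f_j[x]_j,\qquad A^{(3)}=\sum_je_j\,B[x]_j\otimes B[x]_j\otimes f_j^2[x]_j.$$
Lemma 2.1 applies to each of them. For the third, use $B[x]_j\otimes B[x]_j\preceq[Bx\otimes Bx]_j$. Thus
$$|A^{(i)}|^2\le W:=\kappa|N|^2+\sum_j|N_j|^2,\qquad i=1,2,3.$$
Using $Z^2q''=-2q\,Zq'$ and $Z^3q'''=6q^2\,Zq'$, differentiation gives
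$$B^{\otimes3}\nabla^3\Phi_B=b^2\,\mathrm{Sym}\,(I\otimes I\otimes B)\big(A^{(1)}-6A^{(2)}+6A^{(3)}\big),\qquad\nabla N=b\big(A^{(1)}-2A^{(2)}\big),$$
where $\mathrm{Sym}$ averages over permutations of the three indices. Both $\mathrm{Sym}$ and $I\otimes I\otimes B$ are contractions. Hence

$$|B^{\otimes3}\nabla^3\Phi_B|\le13b^2\sqrt W,\qquad|\nabla N|\le3b\sqrt W. \tag{9}$$

Moreover $|Bx|^2=\langle x,B^TBx\rangle\le|B^TBx|$, so that

$$\sum_j|N_j|^2\le\sum_je_j^2\big[|Bx|^4\big]_j\le\frac b4\sum_je_j\big[|B^TBx|^2\big]_j=\frac b4\,\mathrm{tr}(B^TNB). \tag{10}$$

**Step 3: closing the estimate.** All functions are now evaluated at $\xi_B$, which has Poincaré constant 2. By (9),
$$\mathbb E|N|^2\le|Q|^2+18b^2\,\mathbb EW.$$
With (10), this gives $\mathbb EW\le\kappa|Q|^2+18b^2\kappa\,\mathbb EW+bL/4$. Since $W$ is bounded and $18b^2\kappa\le1/2$,
$$\mathbb EW\le2\kappa|Q|^2+bL/2.$$
The term subtracted in (8) is therefore at most
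$$13b^2|Q|\Big(\sqrt{2\kappa}\,|Q|+\sqrt{bL/2}\Big)\le(19b^2\sqrt\kappa+\delta)|Q|^2+\frac{169\,b^5}{8\delta}L.$$
It follows that the derivative in (8) is at least $\delta|Q|^2$.

**Step 4: conclusion.** Maximality of $B$ forces $Q=0$. All the weights defining $Q$ are positive, so $Bx=0$ on every $T_j$. Thus $\mathbb E\Phi_B(\xi_B)=\mathbb ES_u(\sigma G)$. Also $\Phi_I\ge S_{u+\Delta}$ and $|I|^2=n$. Hence
$$\mathbb ES_{u+\Delta}(\xi_I)-\frac{11b^5}\delta n\le J(I)\le J(B)\le\mathbb ES_u(\sigma G).$$

For the right inequality, replace $-\Delta|Bx|^2$ by $+\Delta|Bx|^2$ in $a_x$, and take $J(B)=-\mathbb E\Phi_B(\xi_B)-11b^5|B|^2/\delta$. Then (8) and Steps 2 and 3 are unchanged, and now $\Phi_I\le S_{u-\Delta}$. □

We record the form used below. If $h_j(\xi)>u+\Delta$, then $h_j(\xi_I)>u+\Delta$ with conditional probability at least $1/2$. In that case the $j$-th term of $S_{u+\Delta}(\xi_I)$ is at least $1/2$. Taking $\delta=1$, and using $q(Z)\le Z$ on the Gaussian side, we obtain

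$$\sum_j\mathbb P\big(h_j(\xi)>u+10b^2\sqrt\kappa+1\big)\le4e^{b^2\sigma^2/2-bu}\sum_j\#T_j+44nb^5. \tag{11}$$

**Corollary 3.1.** *Inequality (4) holds for all $t\ge0$.*

*Proof.* We may assume $t\ge8$. Apply (11) with $T_j=\{\pm x_j\}$, $\sigma=1$, $u=t/4$ and $b=\min(t,\kappa^{-1/2})/10$. Since $10b^2\sqrt\kappa+1\le t/4$,
$$\sum_j\mathbb P(|\langle x_j,\xi\rangle|>t/2)\le8pe^{-bt/5}+nt^5.$$
Each probability on the left is at most $1/4$ by Chebyshev's inequality. By Proposition 2.1, passing from the level $t/2$ to the level $t$ multiplies the bound by $3e^{-t/4}$, which absorbs $t^5$. □

**Corollary 3.2.** *Assume (5) and Assumption 2.1, and suppose that each $T_j$ lies in a subspace of dimension $d\ge1$. Let $H\ge\max(1,\log\sum_j\#T_j)$ and $\rho=\max\{(\kappa H)^{1/6},(\kappa H)^{1/2}\}$. For $\eta\in(0,1)$, with probability at least $1-\eta$,*
$$\max_jh_j(\xi)\le\sigma\sqrt{2H}+7\rho\sqrt H+2\sqrt d+2\log(144nH^5/\eta).$$

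*Proof.* Take
$$b=\min\Big\{\frac{\sqrt{2H}}\sigma,\ \frac{\sqrt H}{6\rho},\ H\Big\},\qquad u=\frac{b\sigma^2}2+\frac Hb.$$
Since $\sqrt{\kappa H}\le\min(\rho,\rho^3)$, we have $6b\sqrt\kappa\le1$ and $10b^2\sqrt\kappa\le\rho\sqrt H$. Also $u\le\sigma\sqrt{2H}+6\rho\sqrt H+1$.

For $a=\sigma\sqrt{2H}+7\rho\sqrt H+2\sqrt d$, inequality (11) gives $\sum_j\mathbb P(h_j>a)\le48nH^5$. Each term is at most $1/4$, because $\mathbb Eh_j(\xi)^2\le d$. Apply Proposition 2.1 to each $j$ and sum. □

**Corollary 3.3.** *Consider a sequence of vectors satisfying (5) with $\Sigma=\sigma^2I$, for a fixed $\sigma>0$. Let $x_1,\dots,x_p$ be unit vectors with $|\langle x_i,x_j\rangle|\le\kappa$ for $i\ne j$. If $\kappa\log p\to0$ and $\log^2n/\log p\to0$, then*
$$\frac{\max_j|\langle x_j,\xi\rangle|}{\sqrt{2\log p}}\longrightarrow\sigma\quad\text{in probability.}$$

*Proof.* The upper bound follows from Corollary 3.2 with $T_j=\{\pm x_j\}$.

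For the lower bound take $T_j=\{x_j\}$, $H=\log p$, $\delta=1$ and $b=\min\{\sqrt H/(6\rho),H\}$. Then $b^2\kappa\to0$, and both $\Delta$ and $H/b$ are $o(\sqrt H)$. Fix $\varepsilon\in(0,1)$, and put $u=(1-\varepsilon)\sigma\sqrt{2H}$ and $S=S_{u-\Delta}$. For large $p$ we have $\mathbb ES_u(\sigma G)\ge p^\varepsilon$, whereas $nb^5=p^{o(1)}$. So (7) gives $\mathbb ES(\xi)\ge p^\varepsilon/2$.

Incoherence gives $|\nabla S|^2\le b^2(\kappa S^2+S)$. By the Poincaré inequality, $\mathrm{Var}\,S(\xi)=o((\mathbb ES(\xi))^2)$. Thus $S(\xi)\ge1$ with probability tending to one. Since $q(Z)\le Z$, this forces $\max_j\langle x_j,\xi\rangle\ge u-\Delta-H/b$. □

**Remark 3.1.** All three regimes of (4) occur. Gaussian noise gives the term $pe^{-ct^2}$. Independent coordinates with density $e^{-2|t|}$ have Poincaré constant 1 [7], and the canonical basis then gives $ne^{-2t}$ with $\kappa=0$.

For the same noise, take $x_j=(\sqrt\kappa,\sqrt{1-\kappa}\,v_j)$, where the $v_j\in\mathbb R^{n-1}$ are unit vectors with correlations at most $\kappa$. The $x_j$ have correlations at most $2\kappa$, and the left side of (4) is at least $\frac p2e^{-2t/\sqrt\kappa}$. Here $p/n$ can be arbitrarily large.

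### 3.2 A Lindeberg theorem without coordinates

The same argument controls the bulk of the marginals. For a unit vector $\theta$, let
$$D(\theta)=\sup_h\big|\mathbb Eh(\langle\theta,\xi\rangle)-\mathbb Eh(\langle\theta,\sigma G\rangle)\big|.$$
The supremum is over $C^3$ functions with bounded derivatives and $|h'''|\le1$.

**Theorem 3.2.** *Assume (5) with $\Sigma=\sigma^2I$. If $x_1,\dots,x_p$ are unit vectors with $|\langle x_i,x_j\rangle|\le\kappa$ for $i\ne j$, then*

$$\frac1p\sum_jD(x_j)\le\frac{\sqrt\kappa}2+\sqrt{\frac n{2p}}. \tag{12}$$

*Consequently, for every $\varepsilon\in(0,1)$ there is a family of at most $2n/\varepsilon^2$ unit vectors $v_i$ such that every unit vector $\theta$ with $|\langle\theta,v_i\rangle|\le\varepsilon^2$ for all $i$ satisfies $D(\theta)\le\varepsilon$.*

*Proof.* Choose test functions $g_j$ as in the definition of $D$, and put $\Phi(z)=\sum_jg_j(\langle x_j,z\rangle)$. For $\delta>0$, let $B\in\mathcal B$ maximise
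$$J(B)=\mathbb E\Phi(\xi_B)-\Big(\frac{\sqrt\kappa}2+\delta\Big)\sum_j|Bx_j|^2-\frac{|B|^2}{8\delta}.$$
Take $Q=\sum_jBx_j\otimes Bx_j$ and $L=\mathrm{tr}(B^TQB)$. As in (10), $\sum_j|Bx_j|^4\le L$. Lemma 2.1 then gives $|B^{\otimes3}\nabla^3\Phi|^2\le\kappa|Q|^2+L$. By (6), the derivative of $J$ along $e^{-rQ}B$ is at least
$$(\sqrt\kappa+2\delta)|Q|^2+\frac L{4\delta}-\sqrt\kappa\,|Q|^2-|Q|\sqrt L\ \ge\ \delta|Q|^2.$$
Hence $Q=0$, and $J(I)\le J(B)\le\mathbb E\Phi(\sigma G)$. Taking $\delta=\sqrt{n/(8p)}$ and optimising over the $g_j$ proves (12).

Now consider unit vectors with $D>\varepsilon$ and pairwise correlations at most $\varepsilon^2$ in absolute value. By (12), any such family has fewer than $2n/\varepsilon^2$ members. A maximal family has the required property. □

For independent coordinates, Lindeberg's condition asks that $\theta$ have a small correlation with each basis vector. Theorem 3.2 shows that a spectral gap alone supplies a family of vectors playing this role. By the recent solution of the Kannan–Lovász–Simonovits conjecture (see [8, Section 2]), it applies to every isotropic log-concave vector after a universal rescaling. We do not use this fact elsewhere.

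### 3.3 From a weak spectral gap to a spectral gap

We now drop (5).

**Theorem 3.3.** *Suppose that (2) holds for one value of $s$. Let $\delta>0$ satisfy $\varepsilon_0:=32(1+1/\delta)^2s<1$. Then*
$$\mathbb P=(1-\varepsilon)\nu+\varepsilon\nu'$$
*for some $\varepsilon\le\varepsilon_0$ and probability measures $\nu,\nu'$, where $\nu$ has Poincaré constant $(1+\delta)\gamma(s)$.*

*Conversely, if $\mathbb P$ has such a decomposition and $\nu$ has Poincaré constant $K$, then (2) holds with $s=\varepsilon$ and $\gamma(\varepsilon)=K$.*

*Proof.* The converse follows from $\mathrm{Var}_{\mathbb P}(h)\le\int(h-\int h\,d\nu)^2d\mathbb P$. For the direct part, put $K=(1+\delta)\gamma(s)$. Integrals are with respect to $\mathbb P$ unless another measure is indicated.

**Step 1: construction.** Start from $\psi_0=1$. Given a positive $\psi_m\in\mathcal C$, call $g\in\mathcal C$ *admissible* if
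$$\sup|g|<1,\qquad\int g\psi_m=0,\qquad K\int\psi_m^2\frac{|\nabla g|^2}{1-g^2}\le\int g^2\psi_m^2.$$
The zero function is admissible. Let $d_m$ be the supremum of $\int g^2\psi_m^2$ over admissible $g$. Choose an admissible $g$ attaining at least $d_m/2$, and set
$$V_{m+1}=g\psi_m,\qquad\psi_{m+1}=\sqrt{1-g^2}\,\psi_m.$$
Polar coordinates give
$$|\nabla\psi_{m+1}|^2+|\nabla V_{m+1}|^2=|\nabla\psi_m|^2+\psi_m^2\frac{|\nabla g|^2}{1-g^2}.$$
By induction, the map $V=(V_1,\dots,V_m)$ satisfies

$$\psi_m^2+|V|^2=1,\qquad\int V=0,\qquad K\int|\nabla V|^2\le\int|V|^2. \tag{13}$$

In particular $\sum_md_m\le2$, so $d_m\to0$.

**Step 2: little mass is removed.** Let $G'$ be standard Gaussian in $\mathbb R^m$ and let $t\in(0,1)$. Apply (2) to $\cos(t\langle G',V\rangle)$ and to $\sin(t\langle G',V\rangle)$, add the two inequalities, and average over $G'$. This gives
$$\iint\Big(1-e^{-t^2|V(z)-V(z')|^2/2}\Big)\,d\mathbb P(z)\,d\mathbb P(z')\le\gamma(s)\,t^2\int|\nabla V|^2+8s.$$
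We have $1-e^{-y}\ge(1-t^2)y$ for $0\le y\le2t^2$. Together with (13), this yields
$$t^2\Big(1-t^2-\frac1{1+\delta}\Big)\int|V|^2\le8s.$$
The choice $t^2=\delta/(2+2\delta)$ gives $\int|V|^2\le\varepsilon_0$.

Thus $\psi_m$ decreases to a function $\psi$ with $\varepsilon:=1-\int\psi^2\le\varepsilon_0$. Put $\nu=\psi^2\mathbb P/(1-\varepsilon)$. Since $\psi\le1$, this gives a decomposition of $\mathbb P$.

**Step 3: the limit has a spectral gap.** Suppose that $\mathrm{Var}_\nu h>K\int|\nabla h|^2d\nu$ for some $h\in\mathcal C$, normalised so that $\mathrm{Osc}(h)\le1$. Fix $a\in(0,1)$ with
$$(1-a^2)\,\mathrm{Var}_\nu h>K\int|\nabla h|^2d\nu.$$
Put $g_m=a\big(h-\int h\psi_m/\int\psi_m\big)$. Then $|g_m|\le a$ and $\int g_m\psi_m=0$. By dominated convergence,
$$\lim_m\int g_m^2\psi_m^2\ge a^2(1-\varepsilon)\,\mathrm{Var}_\nu h>\limsup_mK\int\psi_m^2\frac{|\nabla g_m|^2}{1-g_m^2}.$$
So $g_m$ is admissible for large $m$, and $d_m$ stays bounded away from zero. This contradicts Step 1. □

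Combining Theorem 3.3 with Corollary 3.2 controls the noise under (2), without any moment assumption.

**Theorem 3.4.** *Let (2) hold for some $s\le1/512$. Suppose that for every unit $\theta$, the variable $\langle\theta,\xi\rangle$ has a median in $[-m_0,m_0]$. Put*
$$\sigma_s^2=\min\Big\{2\gamma(s),\ \frac{\|\mathrm{Cov}\,\xi\|_{op}}{1-128s}\Big\},$$
*the second term being infinite if the covariance does not exist. Let $T_j,d,H,\rho$ be as in Corollary 3.2. With probability at least $1-128s-\eta$,*
$$\max_jh_j(\xi)\le m_0+\sigma_s\sqrt{2H}+C\sqrt{\gamma(s)}\Big(\rho\sqrt H+\sqrt d+\log\frac{nH}\eta\Big).$$

*Proof.* Apply Theorem 3.3 with $\delta=1$, so that $\varepsilon\le128s\le1/4$. Let $\zeta$ have law $\nu$. It has Poincaré constant $2\gamma(s)$. Since $(1-\varepsilon)\nu\le\mathbb P$, its covariance is at most $\sigma_s^2I$.

For every unit $\theta$, the event $\langle\theta,\zeta\rangle\le m_0$ has probability at least $(\frac12-\varepsilon)/(1-\varepsilon)\ge\frac13$. Chebyshev's inequality gives $|\mathbb E\zeta|\le m_0+\sqrt{6\gamma(s)}$. It remains to apply Corollary 3.2 to $(\zeta-\mathbb E\zeta)/\sqrt{2\gamma(s)}$. □

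## 4 Application to the classical LASSO and group LASSO

Let $G_1,\dots,G_M$ be a partition of the $p$ columns into groups of size $d$. We assume

$$\tfrac1n\mathbb X_{G_j}^T\mathbb X_{G_j}=I_d,\qquad\tfrac1n\|\mathbb X_{G_i}^T\mathbb X_{G_j}\|_{op}\le\kappa\quad(i\ne j). \tag{14}$$

The penalty in (3) is $\|\beta\|=\sum_j|\beta_{G_j}|$. The Lasso is the case $d=1$, $M=p$. We call $\beta$ $k$-sparse if at most $k$ of its groups are nonzero. For simplicity the noise is taken to be symmetric, so that $m_0=0$.

### 4.1 Oracle inequality

Let $\mathcal P_\beta$ be the projection onto the nonzero groups of $\beta$, and $\mathcal P_\beta^\perp=I-\mathcal P_\beta$. The compatibility factor $\mu_3(\beta)$ is the least $\mu$ such that $\|\mathcal P_\beta v\|\le\mu\|\mathbb Xv\|_n$ whenever $\|\mathcal P_\beta^\perp v\|\le3\|\mathcal P_\beta v\|$.

**Theorem 4.1.** *Assume (14), and let $\xi$ be symmetric and satisfy (2) for some $s\le1/512$. Put $H_0=d+\log M$ and $\lambda=4\tau$, where*
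$$\tau=C_0\sqrt{\frac{\gamma(s)}n}\Big(\sqrt{H_0}+\sqrt\kappa\,H_0+\log\frac n\eta\Big)$$
*and $C_0$ is a sufficiently large universal constant. With probability at least $1-128s-\eta$,*
$$\|\mathbb X\hat\beta-\mathbf f\|_n^2\le\inf_\beta\Big[\|\mathbb X\beta-\mathbf f\|_n^2+9\tau^2\mu_3(\beta)^2\Big].$$
*If $32\kappa k\le1$ and $\kappa H_0\le1$, then on the same event*

$$\|\mathbb X\hat\beta-\mathbf f\|_n^2\le\inf_{\beta\ k\text{-sparse}}\|\mathbb X\beta-\mathbf f\|_n^2+C\gamma(s)\,\frac{k\big(d+\log M+\log^2(n/\eta)\big)}n. \tag{15}$$

*Proof.* Let $T_j$ be a $\frac12$-net, of size at most $5^d$, of the unit sphere of the range of $\mathbb X_{G_j}$. By (14), Assumption 2.1 holds and $|\mathbb X_{G_j}^T\xi|\le2\sqrt n\,h_j(\xi)$. Apply Theorem 3.4 with $H=2H_0$, noting that $\rho\le1+\sqrt{\kappa H}$. The event
$$\Omega=\Big\{\max_j\tfrac1n|\mathbb X_{G_j}^T\xi|\le\tau\Big\}$$
then has the stated probability.

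The rest of the argument is standard. For $v=\hat\beta-\beta$, the optimality condition for (3) gives (see [3, Proposition 3.2])
$$\|\mathbb X\hat\beta-\mathbf f\|_n^2-\|\mathbb X\beta-\mathbf f\|_n^2\le\tfrac2n\xi^T\mathbb Xv+\lambda\|\beta\|-\lambda\|\hat\beta\|-\|\mathbb Xv\|_n^2.$$
On $\Omega$ the right side is at most $6\tau\|\mathcal P_\beta v\|-2\tau\|\mathcal P_\beta^\perp v\|-\|\mathbb Xv\|_n^2$. Outside the cone $\|\mathcal P_\beta^\perp v\|\le3\|\mathcal P_\beta v\|$ this is nonpositive. Inside the cone it is at most $9\tau^2\mu_3(\beta)^2$.

Finally, (14) implies

$$\big|\,\|\mathbb Xv\|_n^2-|v|^2\big|\le\kappa\|v\|^2. \tag{16}$$

For $k$-sparse $\beta$ and $v$ in the cone, this gives $\|\mathbb Xv\|_n^2\ge(1/k-16\kappa)\|\mathcal P_\beta v\|^2$. Hence $\mu_3(\beta)^2\le2k$, which proves (15). □

### 4.2 Optimality for each design

**Theorem 4.2.** *Let $\mathbb X$ be any design satisfying (14), with $32\kappa k\le1$ and $M\ge4k$. Put $M_0=\min(M,\lfloor1/\kappa\rfloor)$, and let $K>0$. For every estimator $\hat{\mathbf f}$, there are a $k$-sparse $\beta$ and a symmetric noise with Poincaré constant $K$ such that, when $\mathbf f=\mathbb X\beta$,*
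$$\mathbb P\Big(\|\hat{\mathbf f}-\mathbf f\|_n^2\ge cK\,\frac{k\big(d+\log(M/k)+\log^2(M_0/k)\big)}n\Big)\ge\frac17.$$

*Proof.* We use two facts from [18, Lemma 4.10 and Corollary 2.18].

- For $\ell\ge4m$, there is a set $\mathcal W\subset\{0,1\}^\ell$ of vectors with $m$ ones and pairwise Hamming distances at least $m/2$, such that $\log\#\mathcal W\ge cm\log(\ell/m)$.
- If laws $(P_\omega)_{\omega\in\mathcal W}$ have pairwise Kullback–Leibler divergences at most $\frac12\log\#\mathcal W$, and the events $E_\omega$ are disjoint, then $\min_\omega P_\omega(E_\omega)\le2e/(2e+1)<6/7$.

Select $\ell$ columns $\sqrt n\,x_1,\dots,\sqrt n\,x_\ell$ of $\mathbb X$, and put $\mathbf f_\omega=a\sum_i\omega_ix_i$. In each case below the corresponding coefficient vectors are $k$-sparse. So (16) gives, for $\omega\ne\omega'$,
$$a^2m/4\le|\mathbf f_\omega-\mathbf f_{\omega'}|^2\le4a^2m.$$
Once the condition on the divergences holds, the squared error is at least $a^2m/(16n)$ with probability at least $1/7$, for some $\omega$.

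**Case 1.** Take $\xi=\sqrt K\,G$, one column per group, $\ell=M$ and $m=k$. The divergences are at most $2a^2m/K$, so we may take $a^2=cK\log(M/k)$.

**Case 2.** If $d\ge4$, take the same noise, all the columns of $k$ groups, $\ell=kd$ and $m=\lfloor kd/4\rfloor$. We may take $a^2=cK$. If $d<4$, the term $d$ is covered by Case 1.

**Case 3.** Take one column from each of $\ell=M_0$ groups, and $m=k$. Put $\xi=\sqrt{K/2}\sum_i\zeta_ix_i$, where the $\zeta_i$ are independent with density $e^{-2|t|}$. The Gram matrix of the $x_i$ has operator norm at most 2, so $\xi$ has Poincaré constant $K$. Shifting one $\zeta_i$ by $y$ costs a divergence of at most $2|y|$. By data processing, the divergences are at most $4ma\sqrt{2/K}$. So we may take $a=c\sqrt K\log(M_0/k)$.

The largest of the three bounds gives the result. □

Suppose now that $M\ge2n$, $\kappa(d+\log M)\le1$, and $\kappa k\le\min(1/32,n^{-a_0})$ for a fixed $a_0>0$. The Gram matrix of one normalised column per group has rank at most $n$ and trace $M$. Hence $M+M^2\kappa^2\ge M^2/n$, and $\kappa\ge(2n)^{-1/2}$. It follows that $\log(M/k)\asymp\log M$ and $\log(M_0/k)\asymp\log n$.

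The two theorems therefore match. For *each* such design, the minimax rate in probability over symmetric noise with Poincaré constant $K$ is
$$K\,\frac{k\,(d+\log M+\log^2n)}n,$$
up to constants depending only on $a_0$. It equals the Gaussian rate [17] exactly when $d+\log M\gtrsim\log^2n$.

### 4.3 Application to special distributions

Let $\xi=\Theta(\zeta)$, where $\Theta$ is any odd, $C^1$, 1-Lipschitz map and $\zeta$ has $n$ independent coordinates. Then $\xi$ inherits (2) from $\zeta$, although its coordinates may be strongly dependent. We take $d=1$ and use the functions $\gamma$ computed in [2].

- **A heavy tailed example.** For the density $\frac\alpha2(1+|t|)^{-1-\alpha}$ with $\alpha>2$, one has $\gamma(s)=c_\alpha(n/s)^{2/\alpha}$. The remainder in (15) is
$$C_\alpha\,s^{-2/\alpha}\,n^{2/\alpha-1}\,k\big(\log p+\log^2(n/\eta)\big).$$
The remainder in [1, Theorem 4.1], where $\Theta$ is the identity, grows like $p^{2/\alpha}$ and does not tend to zero with $n$.

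- **A sub-exponential example.** For the density proportional to $e^{-|t|^r}$ with $0<r<1$, one has $\gamma(s)=c_r\log(2n/s)^{2/r-2}$. The remainder is
$$C_r\log(2n/s)^{2/r-2}\,\frac{k\big(\log p+\log^2(n/\eta)\big)}n.$$

We do not claim that these rates are optimal when the errors themselves are independent.

## Conclusion

Incoherence of the design, usually imposed to control compatibility, also makes spectral gap noise behave like Gaussian noise. The cost is an additive $\log n$ in the dual norm of the noise, and Theorem 4.2 shows that for strongly incoherent designs no estimator avoids it. When $p$ is polynomial in $n$ this term dominates. When $\log p\gg\log^2n$ it is negligible, and even the constant in $\sigma\sqrt{2\log p}$ is recovered. Theorem 3.3 transfers the upper bounds to weak spectral gaps.

We have not determined the weakest condition on $\kappa$ under which the maximum is $O(\sqrt{\log p}+\log n)$. The condition $\kappa\log p=O(1)$ is sufficient, and the following example shows that $\kappa\log n=O(1)$ is needed in general.

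Split $m^2$ Laplace coordinates into $m$ equal blocks, and consider the $p=m^m$ vectors $w$ having a single nonzero entry $m^{-1/2}$ in each block. For $\kappa\ge1/m$ put $x_w=(\sqrt\kappa\,w,\sqrt{1-\kappa}\,v_w)$, where the $v_w$ are unit vectors with correlations at most $\kappa$ in $O(\kappa^{-2}\log p)$ additional noiseless coordinates. The $x_w$ have correlations at most $2\kappa$, and the maximum has order $\sqrt{\kappa\log p\,\log n}$. The range $1/\log p\ll\kappa\lesssim1/\log n$ remains open.

## References

[1] D. Abdillahi-Ali, N. Azzaoui, A. Guillin, G. Le Mailloux and T. Matsui. "Penalised least square in sparse setting with convex penalty and non gaussian errors". 2021.

[2] F. Barthe, P. Cattiaux and C. Roberto. "Concentration for independent random variables with heavy tails". In: *Applied Mathematics Research eXpress* 2005.2 (2005).

[3] P. C. Bellec, G. Lecué and A. B. Tsybakov. "Towards the study of least squares estimators with convex penalty". arXiv (2017).

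[4] S. M. Berman. "Limit theorems for the maximum term in stationary sequences". In: *Annals of Mathematical Statistics* 35 (1964).

[5] P. J. Bickel, Y. Ritov and A. B. Tsybakov. "Simultaneous analysis of Lasso and Dantzig selector". In: *Annals of Statistics* 37 (2009).

[6] S. G. Bobkov, G. P. Chistyakov and F. Götze. "Poincaré inequalities and normal approximation for weighted sums". In: *Electronic Journal of Probability* 25 (2020).

[7] S. Bobkov and M. Ledoux. "Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution". In: *Probability Theory and Related Fields* 107 (1997).

[8] S. Brazitikos. "A quantitative reverse Hargé inequality and applications in convex geometry". arXiv:2612.43060.

[9] P. Cattiaux, P. Cordero-Encinar and A. Guillin. "Weak functional inequalities for perturbed measures". arXiv:2603.07790.

[10] V. Chernozhukov, D. Chetverikov and K. Kato. "Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors". In: *Annals of Statistics* 41 (2013).

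[11] T. A. Courtade, M. Fathi and A. Pananjady. "Existence of Stein kernels under a spectral gap, and discrepancy bounds". In: *Annales de l'IHP Probabilités et Statistiques* 55 (2019).

[12] P. Diaconis and D. Freedman. "Asymptotics of graphical projection pursuit". In: *Annals of Statistics* 12 (1984).

[13] R. Eldan and J. Lehec. "Bounding the norm of a log-concave vector via thin-shell estimates". arXiv:1306.3696.

[14] M. Gromov and V. D. Milman. "A topological application of the isoperimetric inequality". In: *American Journal of Mathematics* 105 (1983).

[15] Y. He, T. Jiang, Z. Lei, S. Wang and C. Zhang. "Understanding simulated annealing: from weak Poincaré inequalities to a discrete optimal transport framework". arXiv:2605.05877.

[16] B. Klartag. "A central limit theorem for convex sets". In: *Inventiones Mathematicae* 168 (2007).

[17] K. Lounici, M. Pontil, S. van de Geer and A. B. Tsybakov. "Oracle inequalities and optimal inference under group sparsity". In: *Annals of Statistics* 39 (2011).

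[18] P. Massart. *Concentration Inequalities and Model Selection*. Lecture Notes in Mathematics 1896. Springer, 2007.

[19] M. Röckner and F.-Y. Wang. "Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups". In: *Journal of Functional Analysis* 185 (2001).

[20] V. N. Sudakov. "Typical distributions of linear functionals in finite-dimensional spaces of high dimension". In: *Soviet Mathematics Doklady* 19 (1978).
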